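# Lossless Compression of Locally Differentially Private Mechanisms with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared randomness lets a user compress an $\varepsilon$-locally differentially private (LDP) report to $O(\varepsilon)$ bits, but known general schemes distort the report, weaken its privacy, or often discard it. We study what changes when the user and the server share entanglement, while the data, the message and the decoded report remain classical.

Call a scheme *lossless* if it is $\varepsilon$-LDP and delivers an exact sample of the mechanism with a data-independent probability, its *yield*. With shared randomness, the best yield that can be guaranteed for all mechanisms is $1/(e^\varepsilon+1)$, for one bit and for every larger fixed number of bits. With entanglement, $\varepsilon\log e+2\log(1/\delta)+O(1)$ bits give yield $1-\delta$ for every mechanism on a finite domain. This is optimal for $\varepsilon\ge1$ and $\delta\le1/2$. For $\texttt{PrivUnit}_2$ in dimension $d$, yield close to one costs about $\log d$ bits with shared randomness, and a number of bits independent of $d$ with entanglement. If no report may be discarded, entanglement improves the worst-case total variation error with $M$ messages from $\Omega(M^{-1/2})$ to $\Theta(M^{-1})$, for each fixed $\varepsilon\ge1$.

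## 1 Introduction

A locally private report can be far longer than the information it carries, which makes it a natural target for compression. One would like a compressor that (a) sends a number of bits depending only on $\varepsilon$, (b) keeps the privacy parameter, and (c) keeps the law of the report, so that every analysis designed for the original mechanism remains valid.

Shah et al. (2022) obtain (a) and (b) with Modified Minimal Random Coding (MMRC). The parties share a list of candidate reports, and the user selects one, favoring those in a "cap" determined by its data. The number of candidates in the cap fluctuates with the data, so the selection probabilities must be clipped, and this breaks (c). Shah et al. use symmetry to remove the resulting bias from two linear estimators.

The fluctuation arises because all candidates have definite values at once. Outcomes of incompatible quantum measurements do not, which suggests a question: *can shared entanglement compress a classical LDP mechanism better than shared randomness?* We show that it can. The advantage is unbounded for exact simulation and quadratic for approximate simulation.

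### 1.1 Our Contributions

Write $\Lambda=e^\varepsilon+1$. The table gives worst-case guarantees over finite mechanisms for $\varepsilon$-LDP protocols with $M\ge\Lambda$ messages, when $\varepsilon\ge1$.

| | Shared randomness | Shared entanglement |
|---|---|---|
| Yield of lossless compression | exactly $1/\Lambda$ | $1-\Theta(\sqrt{\Lambda/M})$ |
| Total variation error without erasures | $\Omega(\sqrt{\Lambda/M})$ | $O(\Lambda/M)$ and $\Omega_\varepsilon(1/M)$ |

We first introduce Entangled Random Coding (ERC) and establish the first row (Theorems 3.1–3.3). ERC needs only about $\log\log|\mathcal X|$ entangled qubit pairs (ebits) on an input alphabet $\mathcal X$. A modified scheme and two converses give the second row (Theorems 3.4 and 3.5).

For $\texttt{PrivUnit}_2$, we show that erasures are unavoidable. We also show that bits and ebits can be exchanged one for one, with a total of $\log d+O(\log\log d)$ (Theorems 4.1 and 4.2).

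For asymmetric RAPPOR with rational $e^\varepsilon$, we remove the erasures using $\lceil e^\varepsilon+2+e^{-\varepsilon}\rceil$ messages. Shared randomness admits no comparable bound (Theorem 5.1).

### 1.2 Related Work

Bassily and Smith (2015) let the user accept or reject one public sample. Suitably normalized, their scheme is lossless with yield $1/\Lambda$, and we prove that this is optimal without entanglement. Bun et al. (2019), Feldman and Talwar (2021) and Shah et al. (2022) simulate mechanisms approximately. Liu et al. (2024) simulate any mechanism exactly, with privacy parameter $2\alpha\varepsilon$ for $\alpha>1$. Nam et al. (2023) simulate Subset Selection exactly with at most $\log d$ bits. Isik et al. (2023) optimize the mean squared error directly, an objective that we do not claim to improve.

The closest classical work is by Bang and Lee (2026). For $n$-bit RAPPOR with a fixed number (at least two) of marked positions, they show that exact simulation at the original $\varepsilon$ takes $\log\log n+O(1)$ bits. Any fixed slack in $\varepsilon$ reduces this to a constant. Our unbounded separations likewise concern exact guarantees, and Lemma B.1 begins with an operator version of their rigidity lemma.

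Frenkel and Weiner (2022) show that entanglement enlarges the set of classical channels that one bit can simulate, without a privacy constraint. Jung et al. (2026) use entanglement-assisted classical communication for private hypothesis testing.

The measurement in ERC, made of randomly rotated operators and a failure outcome, comes from remote state preparation (Bennett et al., 2005; see also Aubrun, 2009, and Kundu and Lalonde, 2026). We make its failure outcome private using the extrapolated densities of Kairouz et al. (2015). Our modified scheme is inspired by the Paulsen problem (Kwok et al., 2018). Section 5 uses a theorem of Kruglyak et al. (2002), which Dykema et al. (2019) applied to quantum correlations.

## 2 Preliminaries

Throughout, $\varepsilon>0$ and $\log$ is base two. Inequalities between matrices are in the positive semidefinite order. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. All maps are assumed jointly measurable.

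### 2.1 Local Differential Privacy

A mechanism $q$ maps $x\in\mathcal X$ to a random report in $\mathcal Z$. Let $w_x$ be its density with respect to a reference distribution $p$. The mechanism is $\varepsilon$-LDP if $w_x\le e^\varepsilon w_{x'}$ for all $x,x'$. We call it *cap-based* if
$$w_x=c\,\big(1+(e^\varepsilon-1)\mathbf 1_{\mathsf{Cap}_x}\big),\qquad p(\mathsf{Cap}_x)=\theta\in(0,1),\qquad c=\frac1{1+(e^\varepsilon-1)\theta}.$$
This adapts the definition of Shah et al.: the reference is arbitrary, and the ratio of the two levels is exactly $e^\varepsilon$. We write $\zeta=\theta(1-\theta)$.

### 2.2 Shared Entanglement

In an *$(M,D)$-protocol*, the parties share a random variable $u$ and a quantum state, both independent of $x$. The server's part of the state has dimension $D$. The user performs a measurement depending on $(x,u)$ and sends its outcome $k$, one of $M$ classical messages. This leaves the server with an unnormalized state $\sigma_k^x$, where
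$$\sigma_k^x\ge0,\qquad \sum_k\sigma_k^x=\rho\ \text{ for all }x,\qquad\operatorname{tr}\rho=1.$$
The server applies a measurement (POVM) $J_k$ with outcomes in $\mathcal Z\cup\{\bot\}$, where $\bot$ is an erasure. Given $u$, the output lies in a set $A$ with probability $\sum_k\operatorname{tr}(\sigma_k^xJ_k(A))$. All these objects may depend on $u$.

The protocol is $\varepsilon$-LDP if
$$\sigma_k^x\le e^\varepsilon\sigma_k^{x'}\qquad\text{for all }x,x',k,u.$$
Equivalently, the outcome of every measurement the server could make is $\varepsilon$-LDP. The case $D=1$ is the shared-randomness model.

Our protocols specify matrices $E_k^x\ge0$ with $\sum_kE_k^x=I$. The user measures their transposes on half of a maximally entangled state ($\log D$ ebits), which gives $\sigma_k^x=E_k^x/D$. We will always have $E_k^x\le e^\varepsilon E_k^{x'}$, so privacy holds even if the server supplies a different state.

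**Definition 2.1 (Lossless compression).** A protocol is *lossless for $q$ with yield $s$* if it is $\varepsilon$-LDP and $\mathbb P(\text{output}\in A\mid x)=s\,q(A|x)$ for all $x$ and all measurable $A\subseteq\mathcal Z$.

When many users run such a protocol independently, the server obtains exact reports from a random subsample that is independent of the data.

### 2.3 Three Cap-based Mechanisms

**PrivUnit$_2$** (Bhowmick et al., 2018). Here $\mathcal X=\mathcal Z=\mathbb S^{d-1}$, the reference is uniform, and $\mathsf{Cap}_x=\{z:\langle x,z\rangle\ge\gamma\}$. We assume $d\ge3$ and $0<\gamma<1$, and $\varepsilon$ is the exact privacy level. We use two standard facts: the density of $\langle x,z\rangle$ under $p$ is at most $\sqrt d/2$, and $\theta\le e^{-d\gamma^2/2}$.

**Asymmetric RAPPOR** (Erlingsson et al., 2014; Wang et al., 2017). Here $\mathcal X=[d]$, $p=\mathrm{Ber}(\theta)^{\otimes d}$ with $\theta=1/\Lambda$, and $\mathsf{Cap}_x=\{z:z^{(x)}=1\}$.

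**Set Sampling.** The mechanism $q_{m,r}$ is Subset Selection with input and output exchanged. The input is an $r$-element subset $x$ of $\mathcal Z=[m]$, the reference is uniform, and $\mathsf{Cap}_x=x$. Thus $\theta=r/m$.

## 3 Main Results

We first treat lossless compression, and then compression without erasures.

### 3.1 Entangled Random Coding (ERC)

ERC replaces each candidate by an orthonormal basis whose vectors carry candidate labels. Draw independent labels $z_{k,j}\sim p$ and independent Haar orthogonal $D\times D$ matrices $O_k$, for $k\in[N]$ and $j\in[D]$. For a function $f$ on $\mathcal Z$, put
$$f[k]=O_k\operatorname{diag}\big(f(z_{k,1}),\dots,f(z_{k,D})\big)O_k^{\mathsf T},\qquad S(f)=\frac1N\sum_kf[k].$$
The matrix $S(w_x)$ plays the role of the normalizing sum in Minimal Random Coding. Because the bases are in general position, its whole spectrum can be kept near $1$ for all inputs at once.

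To make the erasure event private, we control the functions
$$v_{x,x'}=\frac{e^\varepsilon w_x-w_{x'}}{e^\varepsilon-1}.$$
They are probability densities, and $v_{x,x}=w_x$. An *envelope* is a finite family $\mathcal V$ of functions $\mathcal Z\to[0,\Lambda]$ such that each $v_{x,x'}$ lies pointwise below some member.

For $R>0$, let $\mathcal G$ be the event that $S(v)\le RI$ for all $v\in\mathcal V$. This event does not depend on the data. Let $a(z)=\mathbb P(\mathcal G\mid z_{1,1}=z)$.

> **Algorithm 1: ERC**
>
> **Input:** $q$, $\mathcal V$, $N$, $D$, $R$, and $\beta\in[0,1)$ with $a(z)\ge1-\beta$ for all $z$.
>
> 1. If $\mathcal G$ fails, the user sends $0$.
> 2. Otherwise the user measures with $E_k^x=w_x[k]/(NR)$ for $k\in[N]$ and $E_0^x=I-S(w_x)/R$, and sends the outcome.
> 3. On message $k\ge1$, the server measures in the basis $O_k$ and obtains an index $j$.
>
> **Output:** $z_{k,j}$ with probability $(1-\beta)/a(z_{k,j})$, and $\bot$ in all remaining cases.

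The next theorem is proved in Appendix A.

**Theorem 3.1 (Guarantee of ERC).** *Let $q$ be an $\varepsilon$-LDP mechanism with finite $\mathcal X$, and let $\delta\in(0,1)$. ERC gives a lossless $(N+1,D)$-protocol with yield at least $1-\delta$ whenever*
$$N\ge\frac{256\Lambda}{\delta^2}\max\Big\{1,\ \frac{8\ln(6|\mathcal X|^2/\delta)}D\Big\}.$$
*Moreover, for every $N\ge1$, every yield below $(1+\sqrt{\Lambda/N})^{-2}$ is attainable with finite $D$.*

Without entanglement, additional messages do not help in the worst case.

**Theorem 3.2 (One bit is optimal with shared randomness).** *Every $\varepsilon$-LDP mechanism with finite $\mathcal X$ has a lossless $(2,1)$-protocol with yield $1/\Lambda$. If $MD\le r\le m/2$, every lossless $(M,D)$-protocol for $q_{m,r}$ has*
$$s\le\frac{1+(e^\varepsilon-1)r/m}\Lambda .$$

Taking $D=1$ and $m\to\infty$ shows that the worst-case yield is exactly $1/\Lambda$ for every $M\ge2$. Taking $m=\lceil4e^\varepsilon\rceil r$ shows that yield above $5/8$ requires $MD=\Omega_\varepsilon(\log|\mathcal X|)$. The dependence on $|\mathcal X|$ in Theorem 3.1 is therefore necessary. So is the dependence on $\varepsilon$ and $\delta$, however large $D$ is.

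**Theorem 3.3 (Optimality of ERC).** *Let $\varepsilon\ge1$, let $m$ be sufficiently large in terms of $\varepsilon$ and $M$, and let $r=\lfloor m/\Lambda\rfloor$. For every $D$, every lossless $(M,D)$-protocol for $q_{m,r}$ satisfies*
$$s\le\frac{2M}\Lambda\qquad\text{and}\qquad1-s\ge\frac1{4000}\min\Big\{1,\sqrt{\frac\Lambda M}\Big\}.$$

Theorems 3.2 and 3.3 are proved in Appendix B.

### 3.2 Modified Entangled Random Coding (MERC)

Now suppose, as in MMRC, that the server must always output a report. The *error* of such a protocol is the largest total variation distance, over inputs $x$, between its output law and $q(\cdot|x)$.

For a cap-based mechanism, let $\Pi_k$ project onto the vectors of the $k$th basis whose labels lie in $\mathsf{Cap}_x$. Exact simulation would follow if the $\Pi_k$ averaged to $\theta I$. MMRC repairs a deviation by changing weights, at a cost linear in the deviation. With matrices we can instead tilt the subspaces, and a tilt affects the server's measurement only to second order.

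> **Algorithm 2: MERC** (for $\theta\le1/2$ and $N\theta\ge86$)
>
> **Input:** projections $\Pi_1,\dots,\Pi_N$.
>
> 1. Set $S=\frac1N\sum_k\Pi_k-\theta I$ and $B_k=-(I-\Pi_k)S\Pi_k/(2\zeta)$.
> 2. Set $\tilde F_k=(\Pi_k+B_k)(\Pi_k+B_k)^*$ and $W=\frac1N\sum_k\tilde F_k-\theta I$.
> 3. Set $F_k=(1-\lambda)(\tilde F_k-W)+\lambda\theta I$, where $\lambda=86/(N\theta)$.
> 4. The user measures with $E_k^x=\frac cN\big(I+(e^\varepsilon-1)F_k\big)$ and sends $k$.
>
> **Output:** the label that the server obtains by measuring in the $k$th basis.

Appendix C covers the remaining parameters and general mechanisms, and proves the next two theorems.

**Theorem 3.4 (Guarantee of MERC).** *For every $\varepsilon$-LDP mechanism with finite alphabets and every $N\ge1$, there are a finite $D$ and an $\varepsilon$-LDP $(N,D)$-protocol without erasures whose error is at most $125(e^\varepsilon-1)/N$.*

**Theorem 3.5 (The advantage is quadratic).** *Let $\varepsilon\ge1$, let $m$ be sufficiently large in terms of $\varepsilon$ and $M$, and let $r=\lfloor m/\Lambda\rfloor$. Every $\varepsilon$-LDP $(M,D)$-protocol for $q_{m,r}$ without erasures has error*

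*(a) at least $10^{-4}\min\{1,\sqrt{\Lambda/M}\}$ if $D=1$;*

*(b) at least $c_\varepsilon/M$ for every $D$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

## 4 Mean Estimation

$\texttt{PrivUnit}_2$ has infinitely many inputs, but a net of the sphere provides an envelope. Both theorems in this section are proved in Appendix D.

**Theorem 4.1 (Simulating $\texttt{PrivUnit}_2$ using ERC).** *There is an absolute constant $C$ such that, for $\delta\in(0,1)$, $\texttt{PrivUnit}_2$ has a lossless $(N+1,D)$-protocol with yield at least $1-\delta$ whenever*
$$N\ge\frac{C\Lambda}{\delta^2}\max\Big\{1,\ \frac{d\ln(d\Lambda/\delta)}D\Big\}.$$

**Theorem 4.2 (Converse for $\texttt{PrivUnit}_2$).** *Every lossless $(M,D)$-protocol for $\texttt{PrivUnit}_2$ has $s<1$. If $\gamma^2MD\le1$, then*
$$s\le\frac{1+(e^\varepsilon-1)\theta}{1+(e^\varepsilon-1)\big(1-\gamma\sqrt{MD}\big)/2}.$$

Fix $\varepsilon$ and $\theta<1/2$, and let $d$ grow. Put $s_0=2(1+(e^\varepsilon-1)\theta)/\Lambda<1$. Under the usual requirement that the report falls in the cap with probability at least $1/2$, we have $s_0\le4\theta$.

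Since $\gamma^2\le2\ln(1/\theta)/d$, any fixed yield in $(s_0,1)$ requires $MD=\Omega(d)$. With shared randomness, its cost is therefore between $\log d-O(1)$ and $\log d+\log\log d+O(1)$ bits. With $\log d+\log\log d+O(1)$ ebits, distributed before the data exists, the cost does not depend on $d$.

## 5 Frequency Estimation

Theorem 3.1 applies to Subset Selection and to RAPPOR with about $\log\log d$ ebits. For RAPPOR, more entanglement removes the erasures. The classical construction of Bang and Lee (2026) does this with as many messages as the denominator of $\theta$. Our message count does not depend on that denominator.

**Theorem 5.1 (Exact simulation of asymmetric RAPPOR).**

*(a) If $e^\varepsilon$ is rational, then for every $d$ there is a lossless protocol with yield $1$, finite $D$, and $M=\lceil e^\varepsilon+2+e^{-\varepsilon}\rceil$.*

*(b) For each $M$ and all but finitely many $\varepsilon$, there is no lossless $(M,1)$-protocol with yield $1$ once $d$ is large enough.*

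For example, with entanglement, three bits suffice for all $d$ and all rational $e^\varepsilon\le5$. With shared randomness, no fixed number of bits does. The proof is in Appendix E.

## 6 Conclusion and Future Work

Entanglement allows an LDP mechanism to be compressed to $O(1+\varepsilon)$ bits with its privacy parameter and output law intact, at the price of a small constant fraction of the reports. Shared randomness cannot give this guarantee. Three questions remain open.

**Computational Cost.** Our constructions are information-theoretic. We do not know how to implement them efficiently, and Theorem 3.4 gives no explicit bound on $D$.

**Sharper Converses.** We do not know whether Theorem 3.5(b) can be strengthened to $\Omega(\min\{1,\Lambda/M\})$.

**Subset Selection.** We do not know whether Subset Selection admits yield $1$ with a number of messages independent of $d$.

# Appendix

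**Organization.** Appendix A analyzes ERC, and Appendix B proves the converses for lossless compression. Appendix C treats protocols without erasures. Appendices D and E treat $\texttt{PrivUnit}_2$ and RAPPOR.

## A Entangled Random Coding

### A.1 Sums of Randomly Rotated Matrices

**Lemma A.1.** *Let $V_1,\dots,V_N$ be fixed diagonal $D\times D$ matrices with entries in $[0,\Lambda]$, and let $t>0$. With probability at least $1-2e^{-Dt^2/2}$,*
$$\Big\|\sum_kO_kV_kO_k^{\mathsf T}\Big\|^{1/2}\le\Big(\frac1D\sum_k\operatorname{tr}V_k\Big)^{1/2}+(1+t)\sqrt\Lambda.$$

*Proof.* Let $G_k$ be independent $D\times D$ matrices with independent $\mathcal N(0,1/D)$ entries. Put $W_k=V_k^{1/2}G_k^{\mathsf T}G_kV_k^{1/2}$, so that $\mathbb EW_k=V_k$. The matrix $G_kV_kG_k^{\mathsf T}$ has an orthogonally invariant law and the same spectrum as $W_k$. It therefore has the law of $O_kW_kO_k^{\mathsf T}$.

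For $\lambda>0$, the map $A\mapsto\cosh(\lambda\|A\|^{1/2})$ is convex, being a power series in $\|A\|$ with nonnegative coefficients. Jensen's inequality, conditionally on the $O_k$, gives
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_kO_kV_kO_k^{\mathsf T}\Big\|^{1/2}\Big)\le\mathbb Ee^{\lambda Y},\qquad Y=\big\|[G_1V_1^{1/2}\ \cdots\ G_NV_N^{1/2}]\big\|.$$

For a standard Gaussian matrix $G$, the Chevet–Gordon inequality states that $\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ (Halko et al., 2011, Proposition 10.1). Hence
$$\mathbb EY\le y:=\Big(\frac1D\sum_k\operatorname{tr}V_k\Big)^{1/2}+\sqrt\Lambda.$$
Also, $Y$ is a $\sqrt{\Lambda/D}$-Lipschitz function of standard Gaussians, so $\mathbb Ee^{\lambda Y}\le e^{\lambda y+\lambda^2\Lambda/(2D)}$. Apply Markov's inequality with $\cosh b\ge e^b/2$ and $\lambda=tD/\sqrt\Lambda$. ∎

### A.2 Privacy and Yield of ERC

**Proposition A.2.** *Let $\mathcal V$ be an envelope whose members have $p$-mean at most $1+\kappa$. For $\beta\in(0,1)$, put*
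$$t=\sqrt{\frac{2\ln(3|\mathcal V|/\beta)}D},\qquad R=\Big(\sqrt{1+\kappa}+(1+2t)\sqrt{\Lambda/N}\Big)^2.$$
*Then ERC is lossless with yield $(1-\beta)/R$. In particular, yield at least $1-\delta$ is attained if*
$$\kappa\le\frac\delta4,\qquad N\ge\frac{256\Lambda}{\delta^2}\max\Big\{1,\frac{8\ln(6|\mathcal V|/\delta)}D\Big\}.\tag{1}$$

*Proof.* **The good event.** Fix $z_{1,1}=z$ and $v\in\mathcal V$. Put $h=\ln(3|\mathcal V|/\beta)>1$ and $b=ND(1+\kappa)$. The sum of $v$ over the other labels has mean at most $b$ and variance at most $\Lambda b$. By Bernstein's inequality, with probability at least $1-e^{-h}$,
$$\sum_{k,j}v(z_{k,j})\le\Lambda+b+\sqrt{2\Lambda bh}+\Lambda h/3\le\big(\sqrt b+\sqrt{2\Lambda h}\big)^2.$$
For such labels, Lemma A.1 gives $\|S(v)\|\le R$ with probability at least $1-2e^{-h}$. A union bound over $\mathcal V$ gives $a(z)\ge1-\beta$.

**Validity and privacy.** Outside $\mathcal G$ the message is constant. The map $S$ is linear and order preserving, so on $\mathcal G$ we have $S(v_{x,x'})\le RI$ for all $x,x'$. Taking $x'=x$ gives $E_0^x\ge0$. In general,
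$$e^\varepsilon E_0^x-E_0^{x'}=(e^\varepsilon-1)\big(I-S(v_{x,x'})/R\big)\ge0.$$
For $k\ge1$, the privacy inequality follows from $w_{x'}\le e^\varepsilon w_x$.

**Output law.** On $\mathcal G$, the pair $(k,j)$ has probability $w_x(z_{k,j})/(NDR)$. By symmetry, $\mathbb P(\mathcal G\mid z_{k,j}=z)=a(z)$ for every $(k,j)$. Therefore
$$\mathbb P(\text{output}\in A\mid x)=\frac1R\int_Aa(z)\,w_x(z)\,\frac{1-\beta}{a(z)}\,p(dz)=\frac{1-\beta}R\,q(A|x).$$
Under (1), take $\beta=\delta/2$. Since $1+2t\le2\max\{1,2t\}$, we get $\sqrt R\le1+\delta/8+\delta/8$. The yield is then at least $(1-\delta/2)^2\ge1-\delta$. ∎

*Proof of Theorem 3.1.* Choose $p$ proportional to the pointwise maximum of the densities of $q(\cdot|x)$. Then $\max_xw_x$ is a constant $L\le e^\varepsilon$, and $e^{-\varepsilon}L\le w_x\le L$. Hence
$$0\le v_{x,x'}\le L(1+e^{-\varepsilon})\le\Lambda.$$
The $v_{x,x'}$ themselves form an envelope with $\kappa=0$ and $|\mathcal V|\le|\mathcal X|^2$, so Proposition A.2 gives the first claim. For the second, take $\beta$ small and then $D$ large. The server can lower the yield further by discarding reports at random. ∎

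## B Converses for Lossless Compression

In this appendix, $q$ is $q_{m,r}$ or $\texttt{PrivUnit}_2$, and $\nu$ is the uniform distribution on inputs. For each $z$, the set $\{x:z\in\mathsf{Cap}_x\}$ has measure $\theta$, so $\int w_x(z)\,d\nu(x)=1$. For distinct reports, these sets differ on a set of positive measure. Write $\bar\sigma_k=\int\sigma_k^x\,d\nu$.

### B.1 Structure of Lossless Protocols

**Lemma B.1.** *Consider a lossless $(M,D)$-protocol with yield $s$. For almost every $u$, there are at most $MD$ distinct reports $z_j$ and weights $t_j>0$ such that the output lies in $\{z_j\}\cup\{\bot\}$ almost surely, and*
$$\mathbb P(\text{output}=z_j\mid x,u)=t_jw_x(z_j)\quad\text{for }\nu\text{-almost every }x.$$
*The total $T=\sum_jt_j$ satisfies $\mathbb E_uT=s$. For $q_{m,r}$, writing $J_{k,z}=J_k(\{z\})$, we also have*
$$\sigma_k^xJ_{k,z}=w_x(z)\,\bar\sigma_kJ_{k,z}\quad\text{for all }k,z,x.\tag{2}$$

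*Proof.* By privacy, every term of
$$\sum_k\operatorname{tr}\big[(e^\varepsilon\sigma_k^{x'}-\sigma_k^x)\,J_k(\mathsf{Cap}_x\setminus\mathsf{Cap}_{x'})\big]\tag{3}$$
is nonnegative. By losslessness, (3) has mean zero over $u$. Thus, for almost every $u$, it vanishes for almost every $(x,x')$.

Fix such a $u$ and a message $k$, and drop the index $k$. Write $J(dz)=K(z)\,\omega(dz)$ with $\omega=\operatorname{tr}J$ and $K(z)\ge0$. If the product of two positive matrices has trace zero, the product is zero. So for $\omega$-almost every $z$,
$$\sigma^xK(z)=e^\varepsilon\sigma^{x'}K(z)$$
for almost every pair with $z\in\mathsf{Cap}_x\setminus\mathsf{Cap}_{x'}$. Both sides are then almost everywhere constant on this product set. Averaging over inputs gives
$$\sigma^xK(z)=w_x(z)\,\bar\sigma K(z)\quad\text{for almost every }x.$$
For finite alphabets, this is (2).

For each such $z$ with $\operatorname{tr}(\bar\sigma K(z))>0$, pick $\psi_z$ in the range of $K(z)$ with $\langle\psi_z,\bar\sigma\psi_z\rangle=1$. For two such reports $z\ne z'$ and almost every $x$,
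$$w_x(z)\langle\psi_{z'},\bar\sigma\psi_z\rangle=\langle\psi_{z'},\sigma^x\psi_z\rangle=w_x(z')\langle\psi_{z'},\bar\sigma\psi_z\rangle.$$
The vectors $\bar\sigma^{1/2}\psi_z$ are therefore orthonormal, and there are at most $D$ of them.

Thus $\operatorname{tr}(\bar\sigma J(dz))$ is carried by at most $D$ reports. The same reports carry $\operatorname{tr}(\sigma^xJ(dz))$, since $\sigma^x\le e^\varepsilon\bar\sigma$. Sum over $k$ and set $t_j=\sum_k\operatorname{tr}(\bar\sigma_kJ_k(\{z_j\}))$. Averaging over $x$ and $u$ gives $\mathbb ET=s$. ∎

*Proof of Theorem 3.2.* For the first claim, run ERC with $N=D=1$, $R=\Lambda$, $\beta=0$, and the envelope from the proof of Theorem 3.1. The event $\mathcal G$ always holds.

For the second, fix $u$ as in Lemma B.1. There is an input containing every $z_j$, and another containing none. Their erasure probabilities are $1-ce^\varepsilon T$ and $1-cT$. Privacy gives
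$$1-cT\le e^\varepsilon(1-ce^\varepsilon T),$$
that is, $T\le1/(c\Lambda)$. Average over $u$. ∎

### B.2 Fluctuations That Entanglement Cannot Remove

We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier, in dual form and with the constant of Haagerup and Musat (2007). For Hermitian matrices $A_i,Y_i$ and independent uniform signs $\xi_i$,
$$\sum_i\operatorname{tr}(A_iY_i)\le\sqrt3\,\Big\|\sum_iY_i^2\Big\|^{1/2}\,\mathbb E\Big\|\sum_i\xi_iA_i\Big\|_1.\tag{4}$$

Let $\varepsilon,m,r$ be as in Theorem 3.3, and put $\mu=\min\{1,\sqrt{\Lambda/M}\}$. Let $x,x'$ be independent uniform inputs, viewed as indicator vectors. Given a decoder, set $H_z=\sum_kJ_{k,z}$ and $C_z=H_z(I+H_z)^{-1}$. Then
$$0\le C_z\le I,\qquad\sum_zC_z\le MI,\qquad C_z\ge J_{k,z}/2\ \text{ for all }k.\tag{5}$$
The last inequality holds because $t/(1+t)$ is operator monotone and $J_{k,z}\le I$.

**Lemma B.2.** *Let $A_z\ge0$ with $\sum_z\operatorname{tr}A_z\le1$. Let $C_z$ be any matrices satisfying the first two conditions in (5). If $\sum_z\operatorname{tr}(A_zC_z)\ge T/2$ with $T\in[0,1]$, then*
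$$\mathbb E\Big\|\sum_z\big(w_x(z)-w_{x'}(z)\big)A_z\Big\|_1\ge\frac\mu{250}\Big(T^2-\frac18\Big).$$

*Proof.* Assume $T>0$. Generate $x$ from $y\sim\mathrm{Ber}(\theta)^{\otimes m}$ by adding or deleting uniformly chosen elements until the size is $r$. By symmetry, $\mathbb E|x_z-y_z|\le1/(2\sqrt m)$. Generate $x'$ from an independent $y'$ in the same way. Replacing $x-x'$ by $y-y'$ changes $\mathbb E\|\sum_z(x_z-x_z')A_z\|_1$ by at most $m^{-1/2}$.

The vector $y-y'$ consists of independent signs on a random set $\mathcal I$, which contains each $z$ independently with probability $\pi=2\zeta$. Put
$$H=\sum_{z\in\mathcal I}C_z,\qquad\lambda=\frac{64(1+\pi M)}{T^2}.$$
Let $Q$ be the spectral projection of $H$ onto $[0,\lambda]$, and let $Y_z=QC_zQ$. Then $\sum_{z\in\mathcal I}Y_z^2\le QHQ\le\lambda I$.

By Cauchy–Schwarz,
$$\operatorname{tr}(A_zY_z)\ge\operatorname{tr}(A_zC_z)-2\sqrt{\operatorname{tr}A_z\cdot\operatorname{tr}\big(A_z(I-Q)\big)}.$$
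Also $I-Q\le H/\lambda$ and $\mathbb E[H\mid z\in\mathcal I]\le(1+\pi M)I$. Jensen's inequality gives
$$\mathbb E\sum_{z\in\mathcal I}\operatorname{tr}(A_zY_z)\ge\pi\Big(\frac T2-2\sqrt{\frac{1+\pi M}\lambda}\Big)=\frac{\pi T}4.$$
Applying (4) conditionally on $\mathcal I$, we obtain
$$\mathbb E\Big\|\sum_z(x_z-x_z')A_z\Big\|_1\ge\frac{\pi T^2}{32\sqrt{3(1+\pi M)}}-\frac1{\sqrt m}.$$

Multiply by $c(e^\varepsilon-1)\le e^\varepsilon$. We have $1+\pi M\le3/\mu^2$, and $c(e^\varepsilon-1)\pi\to\tanh(\varepsilon/2)>0.4$ as $m\to\infty$. For large $m$, the result is at least $\mu T^2/240-e^\varepsilon/\sqrt m$. This proves the claim once $e^\varepsilon/\sqrt m\le\mu/2000$. ∎

*Proof of Theorem 3.3.* Since $\sigma_k^x\le\rho$,
$$s\,ce^\varepsilon=\sum_z\max_x\mathbb P(\text{output}=z\mid x)\le\mathbb E_u\sum_{k,z}\operatorname{tr}(\rho J_{k,z})\le M.$$
Since $\theta\le1/\Lambda$, we have $ce^\varepsilon\ge\Lambda/2$. This gives the first bound.

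For the second, fix $u$ as in Lemma B.1. By privacy, each $\sigma_k^x$ has the same support as $\bar\sigma_k$. On that support put $G_k^x=\bar\sigma_k^{-1/2}\sigma_k^x\bar\sigma_k^{-1/2}$. Let $P_{k,z}$ project onto the joint eigenspace
$$\{\psi:\ G_k^x\psi=w_x(z)\psi\text{ for all }x\}.$$
For fixed $k$ these eigenspaces are orthogonal, so $G_k^x\ge\sum_zw_x(z)P_{k,z}$.

Set $A_{k,z}=\bar\sigma_k^{1/2}P_{k,z}\bar\sigma_k^{1/2}$ and $A_z=\sum_kA_{k,z}$. Then
$$\Gamma^x:=\rho-\sum_zw_x(z)A_z\ge0,$$
and averaging over $x$ gives $\sum_z\operatorname{tr}A_z\le1$.

By (2), the range of $\bar\sigma_k^{1/2}J_{k,z}$ lies in the range of $P_{k,z}$. Hence $\sum_{k,z}\operatorname{tr}(A_{k,z}J_{k,z})=T$. It follows that $\sum_z\operatorname{tr}A_z\ge T$, so $\mathbb E\operatorname{tr}\Gamma^x\le1-T$. By (5), it also follows that $\sum_z\operatorname{tr}(A_zC_z)\ge T/2$. Lemma B.2 now gives
$$2(1-T)\ge\mathbb E\|\Gamma^x-\Gamma^{x'}\|_1\ge\frac\mu{250}\Big(T^2-\frac18\Big).$$
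Average over $u$ and use $\mathbb ET^2\ge s^2$. If $s\ge1/2$, this gives $1-s\ge\mu/4000$. If $s<1/2$, the bound is immediate. ∎

## C Compression without Erasures

### C.1 Two Norm Estimates

**Lemma C.1.** *Let $\pi_1,\dots,\pi_N$ be freely independent projections of trace $\theta$ in a $C^*$-algebra with a faithful tracial state. Suppose $N\zeta\ge1$. Put $a_k=\pi_k-\theta$, $S=\frac1N\sum_ka_k$ and $\Phi=\frac1N\sum_ka_kSa_k$. Then*
$$\|S\|^2\le9\zeta/N,\qquad\|\Phi\|\le13\zeta/N.$$

*Proof.* We follow the standard proof of Voiculescu's inequality for free sums. Let the algebra generated by the $\pi_k$ act on its $L^2$ space. The words $a_{k_1}\cdots a_{k_n}$ with distinct adjacent indices, including the empty word, form an orthogonal basis. Their squared norms are $\zeta^n$.

Let $Q_k$ project onto the words beginning with $a_k$. The $Q_k$ are mutually orthogonal. Moreover, $a_k$ maps $\ker Q_k$ into the range of $Q_k$ and multiplies norms there by $\sqrt\zeta$.

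Suppose that $y_k$ are self-adjoint and $(1-Q_k)y_k(1-Q_k)=0$. Splitting each $y_k$ into its three remaining blocks gives
$$\Big\|\sum_ky_k\Big\|\le\max_k\|y_k\|+2\Big(\sum_k\|y_k(1-Q_k)\|^2\Big)^{1/2}.$$
With $y_k=a_k$, every partial sum of the $a_k$ has norm at most $1+2\sqrt{N\zeta}\le3\sqrt{N\zeta}$. This bounds $S$.

Next take $y_k=a_k(\sum_{l\ne k}a_l)a_k$, which maps $\ker Q_k$ into the range of $Q_k$. We have $\|y_k\|\le3\sqrt{N\zeta}$ and $\|y_k(1-Q_k)\|\le3\sqrt{N\zeta}\sqrt\zeta$. Thus $\|\sum_ky_k\|\le9N\zeta$.

Finally, $-a_k^2\le a_k^3\le a_k^2=(1-2\theta)a_k+\zeta$, so $\|\sum_ka_k^3\|\le4N\zeta$. The claim follows from $N^2\Phi=\sum_k(y_k+a_k^3)$. ∎

### C.2 Proof of Theorem 3.4

**Reduction to caps.** We may assume that $q$ depends on its input. Write $\min_xq(z|x)=c\,p(z)$ with $p$ a probability distribution. Then
$$q(z|x)=c\,p(z)\big(1+(e^\varepsilon-1)f_x(z)\big),\qquad0\le f_x\le1.$$
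By normalization, $\theta=\mathbb E_pf_x\in(0,1)$ does not depend on $x$.

Draw independent labels $(z_j,b_j)\sim p\otimes\mathrm{Unif}[0,1]$. Let $\Delta^x$ be the $D\times D$ diagonal projection with entries $\mathbf 1\{b_j\le f_x(z_j)\}$. By the law of large numbers, we can fix the labels so that, for every $x$, as $D\to\infty$,
$$\frac{\operatorname{tr}\Delta^x}D\to\theta,\qquad\frac cD\sum_j\big(1+(e^\varepsilon-1)\Delta_{jj}^x\big)\delta_{z_j}\to q(\cdot|x).\tag{6}$$

**Choice of bases.** Let $U_k$ be independent Haar unitaries, and put $\Pi_k=U_k\Delta^xU_k^*$. Collins and Male (2014, Theorem 1.4) show that, almost surely, the norm of every polynomial in the $\Pi_k$ converges to the norm of the same polynomial in free projections of trace $\theta$. Fix a realization for which this holds for all of the finitely many inputs.

Let $\tau=\operatorname{tr}/D$. For large $D$ and each $x$, we construct matrices $0\le F_k\le I$ with average $\theta I$ such that
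$$\eta:=\frac1N\sum_k\Big[\tau\big(\Pi_k(I-F_k)\big)+\tau\big((I-\Pi_k)F_k\big)\Big]\le\frac{249}N.\tag{7}$$
These requirements are invariant under $(\Pi_k,F_k,\theta)\mapsto(I-\Pi_k,I-F_k,1-\theta)$, so assume $\theta\le1/2$. If $N\theta<86$, take $F_k=\theta I$, which gives $\eta\to2\zeta<172/N$. Otherwise $N\zeta\ge1$, and we use Algorithm 2.

**The first-order term cancels.** Define $\Phi$ as in Lemma C.1, with $a_k=\Pi_k-\theta I$. For large $D$, we have $\|S\|^2\le10\zeta/N$ and $\|\Phi\|\le14\zeta/N$.

Since $\Pi_kB_k=0$ and $B_k\Pi_k=B_k$,
$$\tilde F_k=\Pi_k+B_k+B_k^*+B_kB_k^*,\qquad\Pi_k\tilde F_k\Pi_k=\Pi_k,$$
$$\|\tilde F_k\|=\|\Pi_k+B_k^*B_k\|\le1+\frac{10}{4N\zeta}\le1+\frac5{N\theta}.$$
The average of $\Pi_kS\Pi_k$ is $\theta^2S+2\theta S^2+\Phi$. Hence
$$\frac1N\sum_k(B_k+B_k^*)=-S-\frac{(1-2\theta)S^2-\Phi}\zeta,$$
and the last fraction has norm at most $24/N$.

Next,
$$4\zeta^2B_kB_k^*=(I-\Pi_k)S\Pi_kS(I-\Pi_k)\le2S\Pi_kS+2\|S\|^2\Pi_k.$$
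Since $\|\theta I+S\|\le(2+\sqrt{10})\zeta$, the average of $B_kB_k^*$ has norm at most $52/N$. Altogether, $\|W\|\le76/N$.

**Final correction.** The bounds above give
$$-\lambda\theta I\le\tilde F_k-W\le(1+\lambda/2)I.$$
Hence $0\le F_k\le I$, and the $F_k$ average to $\theta I$ by construction. Furthermore,
$$\Pi_k(I-F_k)\Pi_k\le(\lambda+76/N)\,\Pi_k.$$
The first trace in (7) therefore averages to at most $124/N+o(1)$. The average of the second differs from it by $\theta-\tau(\Delta^x)=o(1)$. This proves (7).

**Privacy and error.** The $E_k^x$ sum to $I$ and lie between $(c/N)I$ and $(ce^\varepsilon/N)I$, so the protocol is $\varepsilon$-LDP. The server measures in the basis $U_k$ and outputs $z_j$. The pair $(k,j)$ has probability
$$\frac c{ND}\big(1+(e^\varepsilon-1)g_{kj}\big),\qquad g_{kj}=(U_k^*F_kU_k)_{jj}\in[0,1].$$
The average of $|g_{kj}-\Delta_{jj}^x|$ is $\eta$. By (6), the error is at most $c(e^\varepsilon-1)\eta/2+o(1)$. As $c\le1$, this is below $125(e^\varepsilon-1)/N$ for large $D$. ∎

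### C.3 Proof of Theorem 3.5

Let $\delta$ be the error. Let $\ell=\ell(u)\ge0$ be the average of (3) over independent uniform inputs. If $h$ is the overall probability that the output lies in a uniform input $x$, then
$$\mathbb E_u\ell=e^\varepsilon\theta(1-h)-(1-\theta)h.$$
This vanishes at the value of $h$ given by $q$, and its slope has absolute value at most $2$. Thus $\mathbb E_u\ell\le2\delta$. It remains to bound $\ell$ from below for fixed $u$. We may assume $1/(2\Lambda)\le\theta\le1/\Lambda$.

**Part (a).** Absorb the server's coins into $u$, so that message $k$ decodes to a report $z_k$. Put $t_k=\min_x\sigma_k^x$ and $t=\sum_kt_k$. Define
$$\alpha_k=\mathbb E[\sigma_k^x-t_k\mid z_k\notin x],\qquad\beta_k=\mathbb E[e^\varepsilon t_k-\sigma_k^x\mid z_k\in x].$$
The quantities inside both expectations are nonnegative, and $\ell=\zeta\sum_k(e^\varepsilon\alpha_k+\beta_k)$. Since $\sum_k\sigma_k^x=1$,
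$$\mathbb E\Big|1-\frac1c\sum_kt_kw_x(z_k)\Big|\le\sum_k\big((1-\theta)\alpha_k+\theta\beta_k\big)\le4\ell.$$

If $\ell<1/8$, this implies $t/c\ge1/2$. Apply Lemma B.2 with $A_z=\sum_{k:z_k=z}t_k/t$, $C_z=\mathbf 1\{z\in\{z_1,\dots,z_M\}\}$ and $T=1$. It gives
$$8\ell\ge\frac12\cdot\frac78\cdot\frac\mu{250}.$$
So $\ell\ge\mu/5000$ in all cases, and $\delta\ge10^{-4}\mu$.

**Part (b).** By Naimark dilation, we may append a fixed ancilla state and assume that the $J_{k,z}=P_{k,z}$ are projections. Inverses are taken on supports, and implicit constants depend only on $\varepsilon$.

*Step 1: approximate rigidity.* The matrix $\Delta=e^\varepsilon\sigma_k^{x'}-\sigma_k^x$ satisfies $0\le\Delta\le e^{2\varepsilon}\bar\sigma_k$. Therefore
$$\|\bar\sigma_k^{-1/2}\Delta P_{k,z}\|_F^2\le e^{2\varepsilon}\operatorname{tr}(\Delta P_{k,z}).$$
Put $g_{k,z}(x)=\bar\sigma_k^{-1/2}\sigma_k^xP_{k,z}/w_x(z)$. For $z\in x\setminus x'$, the matrix on the left is $ce^\varepsilon(g_{k,z}(x')-g_{k,z}(x))$. Hence
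$$\sum_{k,z}\mathbb E\Big[\mathbf 1\{z\in x\setminus x'\}\,\|g_{k,z}(x)-g_{k,z}(x')\|_F^2\Big]\le\ell/c^2.$$

Condition on whether the input contains $z$. Each term above equals $\zeta$ times the sum of the two conditional variances and the squared distance between the two conditional means. It is therefore at least $\zeta\operatorname{Var}(g_{k,z})$.

Also $\mathbb E[w_x(z)g_{k,z}(x)]=\bar\sigma_k^{1/2}P_{k,z}$. By Cauchy–Schwarz, this weighted mean is within $e^\varepsilon\operatorname{Var}(g_{k,z})^{1/2}$ of $\mathbb Eg_{k,z}$. Set
$$V_k^x=\sum_zw_x(z)\big(g_{k,z}(x)-\bar\sigma_k^{1/2}P_{k,z}\big).$$
The summands are orthogonal in the Frobenius inner product, so
$$\sigma_k^x=\bar\sigma_k\sum_zw_x(z)P_{k,z}+\bar\sigma_k^{1/2}V_k^x,\qquad\sum_k\mathbb E\|V_k^x\|_F^2=O(\ell).\tag{8}$$

*Step 2: linear coefficients.* Let $\phi_z(x)=(x_z-\theta)/\sqrt\zeta$. The Gram matrix of these functions has diagonal entries $1$ and off-diagonal entries $-1/(m-1)$, so its norm is at most $2$.

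The matrices $\hat\sigma_{k,z}=\mathbb E[\phi_z(x)\sigma_k^x]$ are Hermitian. They satisfy $\sum_k\hat\sigma_{k,z}=0$, because $\sum_k\sigma_k^x=\rho$. Put $\alpha=c(e^\varepsilon-1)\sqrt\zeta$, which is bounded below in terms of $\varepsilon$. By (8) and Bessel's inequality,
$$\hat\sigma_{k,z}=\alpha\bar\sigma_kP_{k,z}+\bar\sigma_k^{1/2}\hat V_{k,z},\qquad\sum_{k,z}\|\hat V_{k,z}\|_F^2=O(\ell+1/m),$$
where $\hat V_{k,z}=\mathbb E[\phi_zV_k^x]-\frac\alpha{m-1}\bar\sigma_k^{1/2}(I-P_{k,z})$.

*Step 3: testing against $C_z$.* Drop the indices, and write $\hat\sigma=P\hat\sigma P+\hat\sigma(I-P)+(I-P)\hat\sigma P$. Using $\hat\sigma=\hat\sigma^*$ in the last term gives
$$\hat\sigma=\alpha P\bar\sigma P+P\bar\sigma^{1/2}\hat VP+\bar\sigma^{1/2}\hat V(I-P)+(I-P)\hat V^*\bar\sigma^{1/2}P.$$
With $C=C_z$ from (5),
$$\operatorname{tr}(C\hat\sigma)\ge\frac\alpha2\operatorname{tr}(P\bar\sigma)-\|\hat V\|_F\big(\|C\bar\sigma^{1/2}\|_F+2\|P\bar\sigma^{1/2}\|_F\big).$$
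Sum over $k$ and $z$. The left side sums to zero, while $\sum_{k,z}\operatorname{tr}(P_{k,z}\bar\sigma_k)=1$ and $\sum_{k,z}\operatorname{tr}(C_z^2\bar\sigma_k)\le M$. Cauchy–Schwarz gives
$$\alpha/2\le O\big(\sqrt{\ell+1/m}\,\big)(\sqrt M+2).$$
For large $m$, this forces $\ell=\Omega_\varepsilon(1/M)$. ∎

## D Proofs for $\texttt{PrivUnit}_2$

*Proof of Theorem 4.1.* For a cap-based mechanism,
$$v_{x,x'}=c\,\big(1+e^\varepsilon\mathbf 1_{\mathsf{Cap}_x}-\mathbf 1_{\mathsf{Cap}_{x'}}\big).$$
Let $\eta=\delta/(2\Lambda\sqrt d)$, and take an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. For net points $y,y'$, define
$$v(z)=c\,\big(1+e^\varepsilon\mathbf 1\{\langle y,z\rangle\ge\gamma-\eta\}-\mathbf 1\{\langle y',z\rangle\ge\gamma+\eta\}\big).$$
This function takes values in $[0,\Lambda]$. It dominates $v_{x,x'}$ whenever $\|x-y\|\le\eta$ and $\|x'-y'\|\le\eta$. By the density bound in Section 2.3, its mean is at most $1+\Lambda\eta\sqrt d/2=1+\delta/4$.

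These functions form an envelope with $\ln|\mathcal V|\le2d\ln(6\Lambda\sqrt d/\delta)$. Apply (1). ∎

*Proof of Theorem 4.2.* Fix $u$ as in Lemma B.1.

Suppose $s=1$. Then, for almost every such $u$, we have $\sum_jt_jw_x(z_j)=1$ for almost every $x$. The hyperplanes $\{\langle x,z_j\rangle=\gamma\}$ are distinct because $\gamma\ne0$. Since $d\ge3$, some unit vector lies on the first and on no other. Near that vector, the sum takes two different values on open subsets of the sphere. This is a contradiction, so $s<1$.

For the quantitative bound, assume $T>0$. Let $x$ be uniform on the unit sphere of the span of the $z_j$, which has dimension $n\le MD$. For each $j$,
$$\mathbb P(\langle x,z_j\rangle>\gamma)\ge\frac{1-\gamma\sqrt n}2.$$
Indeed, this probability is $1/2$ for $n=1$ and $1/2-\arcsin(\gamma)/\pi$ for $n=2$. For $n\ge3$, the density bound applies.

Hence some unit vector $x$ satisfies
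$$\sum_jt_j\mathbf 1\{\langle x,z_j\rangle>\gamma\}\ge T\,\frac{1-\gamma\sqrt{MD}}2.$$
This inequality persists on a neighborhood of $x$ in $\mathbb S^{d-1}$. We may therefore choose $x$ so that the formula in Lemma B.1 also holds. Since probabilities sum to at most one,
$$cT\Big(1+(e^\varepsilon-1)\frac{1-\gamma\sqrt{MD}}2\Big)\le1.$$
Average over $u$. ∎

## E Proof of Theorem 5.1

**Part (a).** Kruglyak et al. (2002, Theorem 6) prove the following. If $M\ge5$ and $\alpha$ is rational with $\alpha(M-\alpha)\ge M$, then $\alpha I$ is a sum of $M$ orthogonal projections on some finite-dimensional space.

We have $1/\zeta=e^\varepsilon+2+e^{-\varepsilon}>4$. Thus $M\ge5$, and $\alpha=M\theta$ satisfies the hypothesis. Taking the direct sum of all cyclic shifts of the resulting tuple, we obtain projections $\pi_1,\dots,\pi_M$ on $\mathbb C^n$ with
$$\sum_k\pi_k=M\theta I,\qquad\operatorname{tr}\pi_k=\theta n.$$

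Let $D=n^d$, and let $\Pi_k^i$ be $\pi_k$ acting on the $i$th tensor factor. Put
$$E_k^x=\frac cM\big(I+(e^\varepsilon-1)\Pi_k^x\big).$$
These matrices sum to $I$ and satisfy $E_k^x\le e^\varepsilon E_k^{x'}$.

On message $k$, the server measures the commuting projections $\Pi_k^1,\dots,\Pi_k^d$ and outputs the resulting $z\in\{0,1\}^d$. The joint eigenspace for $z$ has dimension $Dp(z)$, and $E_k^x$ acts on it as $w_x(z)/M$. So $(k,z)$ has probability $q(z|x)/M$, as required.

**Part (b).** Fix $M$ and $\varepsilon$, and suppose that protocols exist for arbitrarily large $d$. Absorb the server's coins into $u$, so that message $k$ decodes to $z_k$. As in Lemma B.1, expression (3) vanishes for almost every $u$. Hence, whenever $z_k$ is nonconstant,
$$\sigma_k^x=t_k\big(1+(e^\varepsilon-1)z_k^{(x)}\big)\quad\text{for some }t_k\ge0.$$

Call a report *typical* if its fraction of ones is within $d^{-1/3}$ of $\theta$. For one fixed input, the report is typical with probability $1-o(1)$. Choose $u$ for which this holds conditionally and (3) vanishes. By privacy, it then holds for every input. Summing over the typical $z_k$ gives
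$$\sum_kt_k\big(1+(e^\varepsilon-1)z_k^{(x)}\big)=1-o(1)\quad\text{uniformly in }x.$$
Averaging over $x$ shows that these weights sum to $c+o(1)$.

Consider the zero-sum game whose payoff matrix has the typical $z_k$ as rows. The row strategy proportional to $t_k$ has payoff $\theta+o(1)$ against every column. The uniform column strategy has payoff $\theta+o(1)$ against every row. The value of the game is therefore $\theta+o(1)$.

Up to repeated columns, there are only finitely many binary matrices with at most $M$ rows. Thus $\theta=1/\Lambda$ belongs to a finite set depending only on $M$. ∎
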